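\documentclass[final,oneside,onecolumn]{article}
\usepackage[body={6in,9.5in},top=0.9in,left=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{sublemma}{Lemma}[section]
\newtheorem{subdef}{Definition}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{\bf \large Optimal Exponents for the First Hitting Time in\\ Stochastic Convex Optimization over Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $T_\eps$ of unbiased gradient replications used until an algorithm first visits an $\eps$-optimal solution of a convex problem on a full-dimensional polytope in $\R^d$. For smooth, $\mu$-strongly convex objectives with condition number bound at least 2, and gradient estimates of bounded variance, the minimax value of $\E T_\eps$ has order $\eps^{-d/(d+2)}$ as $\eps\to0$. This is smaller than the order $\eps^{-1}$ needed to return such a solution. More generally, if the noise in coordinates $k,\dots,d$ has total variance at most $V_k$, then for small $\eps$ the minimax value is
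\[
\prod_{k=1}^d\Big(1+\frac{V_k}{\mu\eps}\Big)^{\frac{2}{(k+1)(k+2)}},
\]
up to an additive logarithmic term and a factor depending only on $d$ and the condition number. A branching version of the away-step Frank-Wolfe algorithm, given the problem constants, attains this value. The lower bound holds for all algorithms. Under bounded variance we also find the optimal dependence on the confidence level, and the exponents $d/(d+1)$ and $2d/(d+2)$ for nonsmooth strongly convex and convex objectives of bounded range. The algorithms do not identify which visited solution is $\eps$-optimal.
\end{abstract}

\section{Introduction}

Frank-Wolfe algorithms \cite{fw} minimize a convex function by solving a sequence of linear programs (LPs). Boonsiriphatthanajaroen and Henderson \cite{bh} analyze them for the simulation-optimization problem
\begin{equation}\label{main_problem}
\min_{x\in\X} f(x)=\E[F(x,\xi)],\qquad \X=\{x\in\R^d: Ax\le b\},
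\end{equation}
where $\X$ is bounded and each replication supplies an unbiased gradient estimate. They measure complexity up to the first iterate that satisfies $f(x)-f^*\le\eps$. For smooth, strongly convex $f$, they show that the away-step algorithm gets there with $\mathcal O(\eps^{-3})$ expected replications under bounded variance, or $\mathcal O(\eps^{-2}\log\eps^{-1})$ under sub-Gaussian noise, and that the hitting time has exponential tails.

First hitting times are a standard measure for adaptive stochastic methods \cite{bcms,ps,bcs}, and they are used to benchmark simulation-optimization solvers \cite{ehs}. How small can they be? The natural guess is $\eps^{-1}$, the optimal rate of stochastic approximation. The lower bounds behind that rate, however, concern one returned solution. They leave open that some earlier iterate was much better.

We determine the optimal exponents. Let $T_\eps$ count the replications up to the first $\eps$-optimal iterate, with every iterate charged at least one replication. Suppose that $\X$ is full-dimensional, that $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and that the gradient noise in coordinates $k,\dots,d$ has total variance at most $V_k$. The algorithm knows these constants. For $L\ge2\mu$ and small $\eps$, the minimax value of $\E T_\eps$ is
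\begin{equation}\label{eq:H}
H=N_1^{1/3}N_2^{1/6}N_3^{1/10}\cdots=\prod_{k=1}^d N_k^{w_k},\qquad N_k=1+\frac{V_k}{\mu\eps},\quad w_k=\frac{2}{(k+1)(k+2)},
\end{equation}
up to an additive logarithmic term and a factor depending only on $d$ and $L/\mu$. For fixed $L/\mu$ that factor is also $N_1^{o(1)}$ uniformly in $d$. The bounded-variance assumption of \cite{bh} is the case $V_1=\dots=V_d$, in which $H=N_1^{d/(d+2)}$.

The exponents have a simple explanation. An algorithm can learn a coordinate of the solution by simulation, or it can try all plausible values of that coordinate. Suppose it tries all values of the $k$ noisiest coordinates at resolution $\rho$, and simulates to learn the others separately for each trial. Its cost is then proportional to $V_{k+1}\rho^{-(k+2)}$. Starting to guess coordinate $k$ lowers the relevant variance from $V_k$ to $V_{k+1}$. At the same cost, $\rho$ can then shrink by the factor $(V_{k+1}/V_k)^{1/(k+2)}$. Multiplying these gains gives \eqref{eq:H}. The lower bound uses an objective that carries information about coordinate $k$ of its minimizer only where coordinates $1,\dots,k-1$ are nearly correct.

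These are results about visiting a good solution. Our algorithms produce a list that contains one, but they cannot tell which entry it is, and the cost of returning a single good solution is unchanged. Thus, in fixed dimension, a hitting-time bound is not shown to be optimal by matching a classical lower bound.

Section~\ref{sec:related} reviews earlier work and tabulates the results. Section~\ref{sec:algs} describes the algorithms, and Section~\ref{sec:prep} collects the lemmas we need. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Related Work}\label{sec:related}

With exact gradients, the away-step algorithm converges linearly for strongly convex objectives, at a rate governed by the pyramidal width \cite{lj}. Finite-sum variants are analyzed in \cite{giz}. Conditional gradient sliding \cite{lz} uses Frank-Wolfe steps to approximate projections, and we borrow that device. Like projected stochastic gradient descent \cite{njls}, sliding needs $\mathcal O(\eps^{-1})$ replications for strongly convex objectives and $\mathcal O(\eps^{-2})$ for convex ones. Both orders are optimal for returning a solution \cite{ny,abrw}, and we know of no smaller earlier bounds on $T_\eps$ for these classes. Deciding from the data when to stop is a different problem; see \cite{aj}.

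The lower bounds of \cite{acdfsw} for nonconvex problems apply to every queried point, but their dimension grows with $\eps^{-1}$. Hitting times of subregions serve in \cite{dh} as a tool for bounding the error of a returned solution.

The closest work is that of Astete-Morales, Cauwet and Teytaud \cite{act}. For noisy function values of a spherical quadratic, they show that the best visited value can converge faster than the value of the recommended point. The idea of scattering extra search points to exploit this is found there. The gain $M^{-2/d}$ in squared error from $M$ points is classical in quantization \cite{gl}, and the goal of a short list containing a good solution is that of restricted subset selection \cite{sw}. Theorem~\ref{thm:flat} adapts the scattering idea to constrained problems, using the change of variables behind Robinson's normal map \cite{rob}. Our main contributions are the formula \eqref{eq:H}, the branching algorithm, the lower bounds, and the nonsmooth results. The last of these use centers of gravity \cite{bv} and shallow cuts \cite{gls}.

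\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l l c c c}
{\bf Objective} & {\bf Noise} & {\bf Return} & {\bf First Visit} & {\bf Theorems}\\
Smooth, strongly convex & All coordinates & $\eps^{-1}$ & $\eps^{-d/(d+2)}$ & \ref{thm:flat}, \ref{thm:lowerflat}\\
Smooth, strongly convex & $d_0$ coordinates & $\eps^{-1}$ & $\eps^{-d_0/(d_0+2)}$ & \ref{thm:tree}, \ref{thm:lowertree}\\
Strongly convex & All coordinates & $\eps^{-1}$ & $\eps^{-d/(d+1)}$ & \ref{thm:nonsmooth}, \ref{thm:lowerflat}\\
Convex & All coordinates & $\eps^{-2}$ & $\eps^{-2d/(d+2)}$ & \ref{thm:nonsmooth}, \ref{thm:lowerflat}
\end{tabular}
\end{center}
\caption{Minimax orders of the expected number of replications as $\eps\to0$, with the full-dimensional polytope and all constants fixed and known. The ``Return'' column is classical. The first two rows assume $L\ge2\mu$. The last two assume a bound $B>\mu D^2/2$ on the range of $f$, where $D$ is the diameter of $\X$. The ``All coordinates'' rows hold both for bounded variance and for sub-Gaussian noise.\label{tab:complexity}}
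\end{table}

Table~\ref{tab:complexity} lists the resulting orders. Formula \eqref{eq:H} also covers variances of very different sizes. For example, if $d=2$, $N_1=\eps^{-1}$ and $N_2=\eps^{-1/2}$, then the single sweep of Theorem~\ref{thm:flat} gives order $\eps^{-1/2}$, while branching gives the optimal order $\eps^{-5/12}$.

\section{Algorithms}\label{sec:algs}

Throughout, $\X$ has nonempty interior and diameter $D$, the point $x^*$ is optimal for \eqref{main_problem}, norms are Euclidean, and $C$ is a universal constant that may change from line to line.

\begin{assp}\label{ass:f}
On $\X$, the function $f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/\mu$.
\end{assp}

\begin{assp}\label{ass:noise}
A replication at $x\in\X$ returns a vector $G(x)$ that, given $x$, is independent of the past and has mean $\nabla f(x)$. There are constants $V_1\ge\dots\ge V_d\ge V_{d+1}=0$, with $V_1>0$, such that
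\[
\E\sum_{i=k}^d\big(G_i(x)-\partial_if(x)\big)^2\le V_k\qquad\text{for all }x\in\X\text{ and }k\le d.
\]
\end{assp}

We call $(V_k)$ the \emph{variance profile}. It may refer to any known orthonormal basis. For instance, if the covariance of $G(x)$ is dominated by a fixed matrix, then we can use its eigenbasis and the tail sums of its eigenvalues. A bound $\E\|G(x)-\nabla f(x)\|^2\le V$ is the same as the constant profile $V_k=V$.

\begin{subdef}
An \emph{algorithm} chooses iterates $X_1,X_2,\ldots\in\X$ and obtains one replication at each. Each iterate is a measurable function of the earlier replications and an independent random seed. The \emph{hitting time} is
$T_\eps=\inf\{t\ge1:f(X_t)-f^*\le\eps\}$.
\end{subdef}

A sample average is formed by repeating an iterate, so $T_\eps$ counts replications. Let $d_0$ be the number of positive $V_k$. In addition to \eqref{eq:H}, define
\[
K=\min\{d_0,\lceil\log N_1\rceil\},\qquad \ell=\log\Big(2+\frac{LD^2+V_1/L}{\eps}\Big),\qquad r=\sqrt{\frac{\eps}{12L}},\qquad \eta=\Big(\frac{r}{36\kappa}\Big)^2 .
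\]

\subsection{The Branching Frank-Wolfe Algorithm}

When $x^*$ lies on the boundary of $\X$, the $\eps$-optimal set can be very thin, and a grid in $\X$ can miss it. We therefore search for the point
\[
z^*=x^*-\nabla f(x^*)/L,
\]
whose projection onto $\X$ is $x^*$.

Fix $x_0\in\X$. The subroutine $\textsc{Project}(z)$ applies the deterministic away-step Frank-Wolfe algorithm \cite[Algorithm 1]{lj}, with exact line search, to the function $\frac12\|x-z\|^2$. It starts at a vertex $s$ that minimizes $(x_0-z)^Ts$, and returns the first point $x$ satisfying
\begin{equation}\label{eq:gap}
\max_{s\in\X}\,(x-z)^T(x-s)\le\eta .
\end{equation}
It uses no replications, and its intermediate points do not count as visited.

Algorithm~\ref{alg:refine} treats the first $k$ coordinates of $z$ as a fixed guess and improves the remaining ones. It never uses the $k$ noisiest coordinates of the gradient estimate. We say that the first $k$ coordinates are \emph{frozen}.

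\begin{algorithm}[hbt!]
\caption{$\textsc{Refine}(z,k,\rho,I)$}\label{alg:refine}
\begin{algorithmic}
\STATE Set $p=1-1/(2\kappa)$
\FOR{$t=1,\dots,I$}
\STATE $x=\textsc{Project}(z)$
\STATE Let $g$ be the average of $b_t=\max\{1,\lceil 2\kappa V_{k+1}p^{I-t}/(L\rho)^2\rceil\}$ new replications at $x$
\STATE Set $z_i=x_i-g_i/L$ for all $i>k$
\ENDFOR
\STATE Return $z$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} maintains a list $\LL$ of candidates for $z^*$. Its parameters are
\begin{equation}\label{eq:params}
\Lambda=2\lceil17\kappa K\rceil+1,\qquad n=12\kappa\Lambda^{2\log(2K)}H,\qquad \rho_j=2^{J-j}r,\qquad h_j=\frac{\rho_j}{\sqrt{\kappa K}},
\end{equation}
where $J$ is the smallest positive integer for which $\rho_0^2\ge D^2+V_1/L^2$. At level $j$ the target accuracy is $\rho_j$, and frozen coordinates are multiples of $h_j$. A further coordinate is frozen whenever refining the whole list would exceed a budget of order $n$. The vector $e_i$ is the $i$th unit vector.

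\begin{algorithm}[hbt!]
\caption{Branching Frank-Wolfe (one run)}\label{alg:tree}
\begin{algorithmic}
\STATE Set $k=0$, and let $\LL$ consist of the single vector $x_0-G(x_0)/L$
\FOR{$j=1,\dots,J$}
\FOR{$i=1,\dots,k$}
\STATE Replace each $z\in\LL$ by the two vectors $z$ and $z+h_je_i$ \quad (halve the mesh)
\ENDFOR
\WHILE{$|\LL|\,V_{k+1}>n(\mu\rho_j)^2$}
\STATE $k=k+1$ \quad (freeze a coordinate)
\STATE Replace each $z\in\LL$ by $\Lambda$ copies, with $z_k$ changed to $h_j(\lfloor z_k/h_j\rfloor+m)$ for the integers $|m|\le(\Lambda-1)/2$
\ENDWHILE
\STATE Replace each $z\in\LL$ by $\textsc{Refine}(z,k,\rho_j,\lceil3\kappa\rceil)$
\ENDFOR
\STATE For each $z\in\LL$, take one replication at $\textsc{Project}(z)$
\end{algorithmic}
\end{algorithm}

Entries of $\LL$ are counted with multiplicity. Hence the list size $M_j$ and the number $k_j$ of frozen coordinates at the end of level $j$ are deterministic.

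\section{Preparatory Results for the Complexity Analysis}\label{sec:prep}

\subsection{Results for the Subroutines}

In this subsection Assumptions~\ref{ass:f} and~\ref{ass:noise} are in force.

\begin{sublemma}\label{lem:lp}
Let $\omega$ be the pyramidal width of the vertex set of $\X$. A call to \textsc{Project} solves at most $4+16(D/\omega)^2\max\{0,\log(D^2/\eta)\}$ LPs.
\end{sublemma}

\begin{proof}
Let $\delta_t$ be the optimality gap for $\frac12\|x-z\|^2$ after $t$ steps. The starting vertex minimizes the linearization at $x_0$, so $\delta_0\le D^2/2$. For this objective, Theorem 1 of \cite{lj} states that $\delta_t\le\delta_0\exp(-\omega^2t/(8D^2))$. Theorem 2 of \cite{lj} bounds the left side of \eqref{eq:gap} by $D\sqrt{2\delta_t}$ whenever $\delta_t\le D^2/2$. That side is therefore at most $D^2\exp(-\omega^2t/(16D^2))$.
\end{proof}

\begin{sublemma}\label{lem:normal}
The map $\Psi(x)=x-\nabla f(x)/L$ is Lipschitz on $\X$ with constant $q=1-1/\kappa$. Moreover, if $x=\textsc{Project}(z)$, then
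\[
\|x-x^*\|\le\|z-z^*\|+\sqrt\eta\qquad\text{and}\qquad f(x)-f^*\le L\eta+\frac L2\|z-z^*\|^2 .
\]
\end{sublemma}

\begin{proof}
In the interior of $\X$, mollifications of $f$ have Hessians with eigenvalues in $[\mu,L]$. The first claim holds for them along interior segments, and it passes to $f$ on $\X$ by taking limits.

Let $y$ be the exact projection of $z$. Adding $(x-z)^T(x-y)\le\eta$ and $(y-z)^T(y-x)\le0$ gives $\|x-y\|^2\le\eta$. Projection is nonexpansive, so $\|y-x^*\|\le\|z-z^*\|$, and the distance bound follows. Finally, by smoothness and \eqref{eq:gap},
\begin{align*}
\frac{f(x)-f^*}{L}&\le(x^*-z^*)^T(x-x^*)+\tfrac12\|x-x^*\|^2\\
&=(x-z)^T(x-x^*)+(z-z^*)^T(x-x^*)-\tfrac12\|x-x^*\|^2\le\eta+\tfrac12\|z-z^*\|^2.\qedhere
\end{align*}
\end{proof}

Since $z^*=\Psi(x^*)$, the initial vector of Algorithm~\ref{alg:tree} satisfies
\begin{equation}\label{eq:init}
\E\|x_0-G(x_0)/L-z^*\|^2\le D^2+V_1/L^2 .
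\end{equation}

\begin{sublemma}\label{lem:refine}
Suppose that $\sum_{i\le k}(z_i-z_i^*)^2\le\rho^2/\kappa$ and $\rho\ge r/36$. Then $\textsc{Refine}(z,k,\rho,I)$ uses at most $I+4V_{k+1}/(\mu\rho)^2$ replications, and its output $z'$ satisfies
\[
\E\|z'-z^*\|^2\le e^{-I/\kappa}\|z-z^*\|^2+3\rho^2 .
\]
\end{sublemma}

\begin{proof}
The replication count follows from $\sum_tp^{I-t}\le2\kappa$. Let $E_t$ be the mean squared distance to $z^*$ after $t$ steps. Convexity of the square gives $q^2(a+\sqrt\eta)^2\le qa^2+\kappa\eta$ for $a\ge0$. Split the error into its frozen and unfrozen coordinates. By unbiasedness and Lemma~\ref{lem:normal},
\[
E_t\le\frac{\rho^2}{\kappa}+qE_{t-1}+\kappa\eta+\frac{V_{k+1}}{L^2b_t}.
\]
Iterating this inequality gives
\[
E_I\le q^IE_0+\rho^2+\kappa^2\eta+\frac{\rho^2}{2\kappa}\sum_{t=1}^I(q/p)^{I-t}.
\]
Here $\kappa^2\eta\le\rho^2$, and the sum is at most $2\kappa$ because $q\le p^2$.
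\end{proof}

\subsection{Two Elementary Results}

The next lemma produces the exponents $w_k$ in both the upper and the lower bound. Induction on $m$ gives the identities in
\begin{equation}\label{eq:weights}
\sum_{i=1}^mw_i=\frac m{m+2},\qquad \frac{2m}{m+2}+\sum_{i=1}^m(i-1)w_i=\sum_{i=1}^m\frac2{i+2}\le2\log(2m).
\end{equation}

\begin{sublemma}\label{lem:tri}
Let $n$, $u_i$ and $c_i$ be positive, and put $U_i=u_1\cdots u_i$ and $U_0=1$. If $u_i^{i+1}\le c_iU_{i-1}/n$ for $i=1,\dots,m$, then
\[
\Big(\frac{U_m}{n}\Big)^{2/(m+2)}\le\frac1n\prod_{i=1}^mc_i^{w_i}.
\]
If the hypotheses hold with equality, then so does the conclusion.
\end{sublemma}

\begin{proof}
The hypothesis says that $U_i^{i+1}\le(c_i/n)U_{i-1}^{i+2}$. Raising it to the power $w_i$ gives $U_i^{2/(i+2)}\le(c_i/n)^{w_i}U_{i-1}^{2/(i+1)}$. Chain these inequalities and use \eqref{eq:weights}.
\end{proof}

We also need the following selection rule from \cite{ny}; see also \cite{hs}.

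\begin{sublemma}\label{lem:select}
Suppose that each of $m$ independent vectors lies within distance $a$ of a point $y$ with probability at least $3/4$. Around each vector take the smallest ball containing more than half of the vectors, and select a vector whose ball is smallest. It lies within $3a$ of $y$ with probability at least $1-e^{-m/8}$.
\end{sublemma}

\begin{proof}
By Hoeffding's inequality, with this probability more than half of the vectors lie within $a$ of $y$. The selected ball then has radius at most $2a$ and contains one of them.
\end{proof}

\section{Sample Size Complexity}\label{sec:upper}

\subsection{The Variance Profile Case}

\begin{thm}\label{thm:tree}
Under Assumptions~\ref{ass:f} and~\ref{ass:noise}, repeat Algorithm~\ref{alg:tree} with independent replications. Let
\[
n_+=(2\kappa K)^{C\log(2K)}H+C\kappa\ell .
\]
Then $\Prob(T_\eps>in_+)\le2^{-i}$ for all integers $i\ge1$. In particular, $\E T_\eps\le2n_+$.
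\end{thm}

\begin{proof}
It suffices to show that one run uses at most $n_+$ replications and visits an $\eps$-optimal point with probability at least $1/2$.

\textit{Part I: The size of the list.} If coordinate $i$ is frozen at level $j$, put $u_i=\rho_j/r\ge1$. Just before it is frozen, the list has size $\Lambda^{i-1}\prod_{l<i}(u_l/u_i)$. We also have $V_i/(\mu r)^2\le12\kappa N_i$. The condition of the while loop therefore gives
\begin{equation}\label{eq:freeze}
u_i^{i+1}<12\kappa N_i\Lambda^{i-1}U_{i-1}/n .
\end{equation}
For $1\le m\le\min\{k_J,K\}$, Lemma~\ref{lem:tri}, \eqref{eq:weights} and \eqref{eq:params} yield
\begin{equation}\label{eq:leaves}
\Big(\frac{\Lambda^mU_m}{n}\Big)^{2/(m+2)}\le\frac{12\kappa\Lambda^{2\log(2K)}H}{n}=1 .
\end{equation}

We claim that $k_J\le K$. Suppose not. A coordinate with $V_i=0$ is never frozen, so $K<d_0$ and hence $K\ge\log N_1$. By \eqref{eq:leaves} with $m=K$ and \eqref{eq:freeze} with $i=1$,
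\[
\Lambda^K\le n<12\kappa N_1\le12\kappa e^K .
\]
This contradicts $\Lambda\ge34\kappa$, and the claim follows. Now \eqref{eq:leaves} with $m=k_J$ gives $M_J=\Lambda^{k_J}U_{k_J}\le n$. This bound is trivial if $k_J=0$.

\textit{Part II: The cost.} The list has size one until the first coordinate is frozen, and at least doubles at each later level. Thus $\sum_{j=1}^JM_j\le J+2n$.

The while loop ensures that $M_jV_{k_j+1}/(\mu\rho_j)^2\le n$ for every $j$. Over consecutive levels with the same $k_j$, this quantity is multiplied by at least 4 at each level. There are at most $K+1$ such stretches of levels. By Lemma~\ref{lem:refine}, one run uses at most
\[
1+\lceil3\kappa\rceil(J+2n)+\tfrac{16}{3}(K+1)n+n
\]
replications. Since $J\le C\ell$ and $\Lambda\le37\kappa K$, this is at most $n_+$.

\textit{Part III: The probability of success.} Define a reference path $z^{(0)},\dots,z^{(J)}$, starting at the initial vector. At level $j$, replace coordinate $i$ of $z^{(j-1)}$ by $h_j\lfloor z_i^*/h_j\rfloor$ for every $i\le k_j$. Then apply $\textsc{Refine}(\cdot,k_j,\rho_j,\lceil3\kappa\rceil)$ to obtain $z^{(j)}$. As long as these inputs are successive descendants in the list, the path uses the replications that the algorithm assigns to them. Afterwards it uses independent replications. In both cases the replications are new given the input, so Lemma~\ref{lem:refine} applies conditionally.

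We show by induction that
\begin{equation}\label{eq:path}
\E\|z^{(j)}-z^*\|^2\le4\rho_j^2 .
\end{equation}
For $j=0$ this follows from \eqref{eq:init}. At level $j$, the frozen coordinates of the input have total squared error at most $Kh_j^2=\rho_j^2/\kappa$. The whole input therefore has mean squared error at most $\rho_j^2+4\rho_{j-1}^2=17\rho_j^2$. Since $17e^{-3}<1$, Lemma~\ref{lem:refine} gives \eqref{eq:path}.

Halving the mesh always retains the reference value of a frozen coordinate. The path can thus leave the list only when a new coordinate $i$ is frozen, at some level $j$, and only if $|z_i^{(j-1)}-z_i^*|>17\kappa Kh_j$. By \eqref{eq:path} and Markov's inequality, the probability that this ever happens is at most
\[
K\cdot\frac{16\kappa K}{(17\kappa K)^2}<\frac14 .
\]
By Lemma~\ref{lem:normal} and \eqref{eq:path}, the point $\textsc{Project}(z^{(J)})$ has expected optimality gap at most $3Lr^2=\eps/4$. It is therefore $\eps$-optimal with probability at least $3/4$. The algorithm visits it unless the path left the list.
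\end{proof}

The bound does not involve the pyramidal width or the number of vertices. The pyramidal width enters only through the LP count. Every call to \textsc{Project} is followed by a replication, so by Lemma~\ref{lem:lp} the algorithm solves $\mathcal O((D/\omega)^2(\ell+\log\kappa))$ LPs per replication. Charging one replication for every LP would therefore not change the exponents.

\subsection{The Bounded Second Moment Case}

For a constant profile, one sweep over all coordinates suffices. The constants are then universal, and we can control every quantile of $T_\eps$.

\begin{thm}\label{thm:flat}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:noise} hold with $V_1=\dots=V_d=V$. There is an algorithm, built from \textsc{Project} and \textsc{Refine}, such that for all $t\ge1$,
\[
\Prob\left(T_\eps>C\Big(\frac{t\kappa V}{\mu\eps}\Big)^{d/(d+2)}+Ct\kappa\ell\right)\le e^{-t}.
\]
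\end{thm}

\begin{proof}
First fix $t$. Put $Q=1+tV/(\mu r)^2$ and $\rho=rQ^{1/(d+2)}/36$. Make $\lceil8t\rceil$ independent calls to $\textsc{Refine}(x_0-G(x_0)/L,0,\rho,I)$, each with its own $G(x_0)$. By \eqref{eq:init} and Lemma~\ref{lem:refine}, some $I\le C\kappa\ell$ makes the mean squared error of each output at most $4\rho^2$. Lemma~\ref{lem:select} with $a=4\rho$ then selects a vector $\hat z$ such that $\|\hat z-z^*\|\le12\rho$ with probability at least $1-e^{-t}$. These calls use at most
\[
\lceil8t\rceil\Big(1+I+\frac{4V}{(\mu\rho)^2}\Big)\le Ct\kappa\ell+CQ^{d/(d+2)}
\]
replications.

Next take an $r$-net of the ball of radius $12\rho$ around $\hat z$. One point suffices if $12\rho\le r$. Otherwise the usual volume argument gives a net of size at most $(36\rho/r)^d=Q^{d/(d+2)}$. Visit $\textsc{Project}(z)$ for each $z$ in the net. If the ball contains $z^*$, then by Lemma~\ref{lem:normal} one of these points has optimality gap at most $L\eta+Lr^2/2\le\eps$.

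Finally, run this procedure for $t=1,2,4,\ldots$ in turn. Since $d/(d+2)\ge1/3$, the cost bounds grow geometrically. Their sum up to the first power of two that is at least a given $t$ is within a universal factor of the bound for $t$.
\end{proof}

Thus, while the first term dominates, the tail bound at $x$ replications decays exponentially in $x^{1+2/d}$, although only a second moment is assumed.

\subsection{The Nonsmooth Case}

Without smoothness, the $\eps$-optimal set can be arbitrarily thin in unknown directions, so its shape must be learned before a sweep. We do this with cutting planes. The result concerns replications only, and we make no claim about arithmetic cost.

We use two facts about the uniform distribution on a convex body $\KK\subset\R^d$. Let $c$ be its mean, $W$ the symmetric square root of its covariance, and $\mathbb B$ the unit ball. First, by \cite{kls},
\begin{equation}\label{eq:kls}
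c+W\mathbb B\subseteq\KK\subseteq c+(d+1)W\mathbb B .
\end{equation}
Second, for $g\ne0$ and $a\ge0$, the half-space $\{x:g^T(x-c)>a\|Wg\|\}$ contains at least a fraction $1/e-a$ of the volume of $\KK$ \cite{bv}.

\begin{thm}\label{thm:nonsmooth}
Let $f$ be convex and continuous on $\X$, with $\max_\X f-f^*\le B$ and $\eps\le B$. Suppose that the mean of a replication at $x$ is a subgradient of $f$ at $x$, and that its total variance is at most $V$. Set $(\alpha,Y)=(2,VD^2/\eps^2)$, or, if $f$ is $\mu$-strongly convex, $(\alpha,Y)=(1,V/(\mu\eps))$. Given these constants, there is an algorithm such that for all $t\ge1$,
\[
\Prob\Big(T_\eps>(2d)^C\big[(tY)^{d/(d+\alpha)}+t\log^2(2B/\eps)\big]\Big)\le e^{-t}.
\]
\end{thm}

\begin{proof}
As in Theorem~\ref{thm:flat}, it suffices to treat a fixed $t$ with a deterministic bound on the cost. Let $S(\Delta)=\{x\in\X:f(x)\le f^*+\Delta\}$. By convexity,
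\begin{equation}\label{eq:homothety}
S(\lambda\Delta)\text{ contains a translate of }\lambda S(\Delta)\qquad\text{for }0<\lambda\le1 .
\end{equation}
Put $\Gamma=560d^3$. Say that a convex body $\KK\subseteq\X$ \emph{fits level} $\Delta$ if $S(\Delta)\subseteq\KK$ and $S(\Delta)$ contains a translate of $\KK/\Gamma$.

For a target $\Delta$ chosen below, let $J=\max\{1,\lceil\log_2(B/\Delta)\rceil\}$ and $\Delta_j=2^{J-j}\Delta$. The body $\X$ fits level $\Delta_0$. Phase $j$ turns a body that fits level $\Delta_{j-1}$ into one that fits level $\Delta_j$.

\textit{Part I: One phase.} The current body has diameter at most $D_j$, where $D_j=D$ if $\alpha=2$ and $D_j=4\Gamma\sqrt{\Delta_j/\mu}$ if $\alpha=1$. At each of the $2d$ points $y=c\pm We_i/8$, compute an estimate $g$ of the subgradient. Assume for now that all estimates have error at most $\Delta_j/D_j$. If $\|Wg\|\ge16\Delta_j$ at one of these points, choose such a point, replace $\KK$ by
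\[
\KK\cap\{x:g^T(x-y)\le2\Delta_j\},
\]
recompute $c$ and $W$, and repeat. Otherwise the phase ends.

A cut retains every $x\in S(\Delta_j)$, because $g^T(x-y)\le f(x)-f(y)+\Delta_j\le2\Delta_j$. It removes every $x$ with $g^T(x-c)>\|Wg\|/4$, and hence at least a fraction $1/e-1/4>0.11$ of the volume. By \eqref{eq:homothety}, the volume at the start of the phase is at most $(2\Gamma)^d$ times that of $S(\Delta_j)$. So there are at most $9d\log(2\Gamma)$ cuts. We abandon the run if this number is exceeded.

When the phase ends, $x^*\in\KK$, and by \eqref{eq:kls} each of the last $2d$ points satisfies
\begin{equation}\label{eq:lastpoints}
f(y)-f^*\le g^T(y-x^*)+\Delta_j\le16\Delta_j(d+9/8)+\Delta_j\le35d\Delta_j .
\end{equation}
Their convex hull contains $c+W\mathbb B/(8\sqrt d)$, and therefore a translate of $\KK/(16d^{3/2})$. By \eqref{eq:homothety}, $\KK$ fits level $\Delta_j$.

\textit{Part II: The cost of the phases.} Form each estimate in phase $j$ by applying Lemma~\ref{lem:select} to $\lceil C(t+J-j+\log 2d)\rceil$ sample averages, each of size $1+\lfloor36VD_j^2/\Delta_j^2\rfloor$. By Chebyshev's inequality and a union bound, all estimates are accurate with probability at least $1-e^{-t}$. The terms $D_j^2/\Delta_j^2$ grow geometrically in $j$, so the phases use at most
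\begin{equation}\label{eq:phasecost}
(2d)^C\,t\,\big(J^2+Y(\eps/\Delta)^\alpha\big)
\end{equation}
replications.

\textit{Part III: The sweep.} Suppose that $\Delta\ge\eps$, and put $h=\eps/(\Gamma\Delta\sqrt d)$. By \eqref{eq:kls} and \eqref{eq:homothety}, $S(\eps)$ contains a translate of $W[0,h]^d$. It therefore contains a point of the lattice $c+hW\mathbb Z^d$. We visit all lattice points in $\KK$. By \eqref{eq:kls} there are at most $(\Gamma'\Delta/\eps)^d$ of them, where $\Gamma'=5d^2\Gamma$.

Let $Q=1+tY$. If $Q^{1/(d+\alpha)}\ge\Gamma'$, take $\Delta=\eps Q^{1/(d+\alpha)}/\Gamma'$, so that the sweep has at most $Q^{d/(d+\alpha)}$ points. Otherwise take $\Delta=\eps/(35d)$; then no sweep is needed, by \eqref{eq:lastpoints}. In both cases $tY(\eps/\Delta)^\alpha\le(35d\Gamma')^\alpha Q^{d/(d+\alpha)}$, and \eqref{eq:phasecost} gives the result.
\end{proof}

\section{Lower Bounds on the Sample Size}\label{sec:lower}

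In this section $\X$ contains a ball of radius $R$, which we center at the origin. The bounds apply to every algorithm, whether or not it uses projections.

\subsection{The Variance Profile Case}

\begin{thm}\label{thm:lowertree}
Let $L\ge2\mu>0$ and $n_-=H/(2K)^{C\log(2K)}$, for a sufficiently large universal constant $C$. Suppose that $\mu^2R^2n_-\ge V_1$, which holds for all small enough $\eps$. For every algorithm there is a problem satisfying Assumptions~\ref{ass:f} and~\ref{ass:noise}, with additive Gaussian noise, on which $\Prob(T_\eps>n_-)\ge1/2$. In particular, $\E T_\eps\ge n_-/2$.
\end{thm}

\begin{proof}
\textit{Part I: The scales.} Write $n=n_-$ and $v_k=V_k/(\mu\eps)$. Let $m$ be the number of indices $k\le K$ with $v_k\ge1$. We have $N_k\le2v_k$ for $k\le m$ and $N_k\le2$ for $m<k\le K$. The product $\prod_{k>K}N_k^{w_k}$ equals 1 if $K=d_0$, and otherwise it is at most $N_1^{2/(K+2)}\le e^2$. Hence
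\begin{equation}\label{eq:truncate}
\prod_{k=1}^mv_k^{w_k}\ge\frac{H}{2e^2}.
\end{equation}
If $m=0$, then $n<1$ and there is nothing to prove. Otherwise let $a=36K$, and define $u_1,\dots,u_m$ recursively by
\begin{equation}\label{eq:lowerscales}
u_k^{k+1}=\frac{c_kU_{k-1}}{n},\qquad c_k=\frac{v_k}{72K^3a^{k-1}},\qquad U_k=u_1\cdots u_k .
\end{equation}
By Lemma~\ref{lem:tri}, \eqref{eq:weights} and \eqref{eq:truncate},
\[
\Big(\frac{U_m}{n}\Big)^{2/(m+2)}\ge\frac{H}{144e^2K^3a^{2\log(2K)}\,n}\ge4
\]
when $C$ is large enough. Thus $U_m\ge4n$.

Put $\rho_k=u_k\sqrt{2\eps/\mu}$. Since $(u_{k+1}/u_k)^{k+2}=c_{k+1}/c_k\le1$, the $\rho_k$ are nonincreasing, and
\[
\sum_{k\le m}\rho_k^2\le K\rho_1^2\le\frac{V_1}{\mu^2n}\le R^2 .
\]
Let $\theta$ have independent coordinates, with $\theta_k$ uniform on $[-\rho_k,\rho_k]$ for $k\le m$ and $\theta_k=0$ for $k>m$. Then $\theta\in\X$.

\textit{Part II: The objectives.} For $y\in\R^k$, let $\phi_k(y)=y_k\max\{0,1-\|y\|^2\}^2$. Inside the unit ball, with $s=\|y\|^2$,
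\begin{align*}
\nabla\phi_k(y)&=(1-s)^2e_k-4(1-s)y_ky,\\
\nabla^2\phi_k(y)&=-4(1-s)\big(e_ky^T+ye_k^T+y_k\mathrm{Id}\big)+8y_kyy^T .
\end{align*}
So $\nabla\phi_k$ is bounded by 2, is 12-Lipschitz, vanishes outside the unit ball, and equals $e_k$ at the origin. Writing $x_{\le k}=(x_1,\dots,x_k)$, define
\[
f_\theta(x)=\frac{3\mu}{2}\Big(\frac{\|x\|^2}{2}-\sum_{k=1}^m\psi_k(x)\Big),\qquad \psi_k(x)=\theta_k\,a\rho_k\,\phi_k\Big(\frac{x_{\le k}-\theta_{\le k}}{a\rho_k}\Big).
\]
The gradient of $\sum_k\psi_k$ has Lipschitz constant at most $12m/a\le1/3$. Therefore $f_\theta$ is $\mu$-strongly convex and has a $2\mu$-Lipschitz gradient. Also $\nabla\psi_k(\theta)=\theta_ke_k$, so $\nabla f_\theta(\theta)=0$ and $\theta$ is the minimizer.

The oracle adds independent centered Gaussian noise of variance $V_i/K$ to each coordinate $i\le m$ of the gradient. It adds no noise to the other coordinates, which do not depend on $\theta$. This satisfies Assumption~\ref{ass:noise}.

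\textit{Part III: The information in the replications.} Let $\Prob_\theta$ be the law of the seed and the first $\lfloor n\rfloor$ replications. Let $\Prob_0$ be the corresponding law when all $\psi_k$ are zero, and let $\E_\theta$ denote averaging over $\theta$.

The vector $\nabla\psi_k(x)$ has norm at most $2\rho_k$. It is supported on coordinates $1,\dots,k$, each of which has noise variance at least $V_k/K$. It vanishes unless $|x_i-\theta_i|\le a\rho_k$ for all $i<k$. For fixed $x$, this event has probability at most
\[
\prod_{i<k}\frac{a\rho_k}{\rho_i}=\frac{(au_k)^{k-1}}{U_{k-1}} .
\]
Under $\Prob_0$ the iterates do not depend on $\theta$. The chain rule for Kullback-Leibler divergence, the Cauchy-Schwarz inequality for the sum over $k$, and \eqref{eq:lowerscales} now give
\begin{align*}
\E_\theta\,\mathrm{KL}(\Prob_0\,\|\,\Prob_\theta)
&\le\frac n2\Big(\frac{3\mu}2\Big)^2K\sum_{k=1}^m\frac{4\rho_k^2}{V_k/K}\cdot\frac{(au_k)^{k-1}}{U_{k-1}}\\
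&=9K^2\sum_{k=1}^m\frac{n\,a^{k-1}u_k^{k+1}}{v_kU_{k-1}}\le\frac18 .
\end{align*}
By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_0$ and $\Prob_\theta$ is at most $1/4$ on average.

Let $E_\theta$ be the event that one of the first $\lfloor n\rfloor$ iterates is $\eps$-optimal for $f_\theta$. Such an iterate lies within $\sqrt{2\eps/\mu}$ of $\theta$, and a fixed point does so with probability at most $1/U_m$. Hence $\E_\theta\Prob_0(E_\theta)\le n/U_m\le1/4$. It follows that $\E_\theta\Prob_\theta(E_\theta)\le1/2$, so some $\theta$ has the required property.
\end{proof}

Theorems~\ref{thm:tree} and~\ref{thm:lowertree} together establish \eqref{eq:H}. Since $K\le d_0\le d$, the factors multiplying $H$ are bounded in terms of $d_0$ and $\kappa$. Since $K\le\lceil\log N_1\rceil$, they are also $\exp(\mathcal O((\log\log N_1)^2))$ as $N_1\to\infty$ with $\kappa$ fixed, uniformly in $d$.

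\subsection{The Bounded Second Moment and Sub-Gaussian Cases}

We now allow $\mu=0$, meaning that $f$ is convex, and $L=\infty$, meaning that $f$ may be nonsmooth. Terms with $\mu=0$ in a denominator or $L=\infty$ in a numerator are read as $+\infty$.

\begin{thm}\label{thm:lowerflat}
Let $0\le2\mu\le L\le\infty$, $L>0$, $V>0$ and $t\ge1$. With $c=1/2304$, put
\[
n=\min\left\{\Big(\frac{ctVL}{\mu^2\eps}\Big)^{\frac d{d+2}},\ \Big(\frac{ctV}{\mu\eps}\Big)^{\frac d{d+1}},\ \Big(\frac{ctVR^2}{\eps^2}\Big)^{\frac d{d+2}},\ \Big(\frac{cLR^2}{\eps}\Big)^{\frac d2}\right\}.
\]
For every algorithm, each of the following holds for some $\mu$-strongly convex objective with an $L$-Lipschitz gradient.
\begin{enumerate}
\item With a suitable unbiased oracle of total variance at most $V$, we have $\Prob(T_\eps>n)>e^{-t}$.
\item If $t=1$, then with additive Gaussian noise of covariance $(V/d)\,\mathrm{Id}$, we have $\Prob(T_\eps>n)\ge1/2$.
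\end{enumerate}
\end{thm}

\begin{proof}
Put $s=\sqrt{tV/(16n)}$ and $\rho=\min\{R,s/\mu\}$. Let $\theta$ be uniform on the ball of radius $\rho$ around the origin. Define the Huber function by $h(y)=L\|y\|^2/4$ for $\|y\|\le2s/L$, and $h(y)=s\|y\|-s^2/L$ otherwise. If $L=\infty$, take $h(y)=s\|y\|$, with subgradient 0 at the origin. Let
\[
f_\theta(x)=\frac\mu2\|x-\theta\|^2+h(x-\theta),\qquad \bar f(x)=\frac\mu2\|x\|^2 .
\]
Then $f_\theta$ belongs to the stated class, its minimizer is $\theta$, and $\|\nabla f_\theta-\nabla\bar f\|\le2s$ everywhere.

Since $h(y)\ge\min\{L\|y\|^2/4,\ s\|y\|/2\}$, every $\eps$-optimal point lies within distance $r'=\max\{2\sqrt{\eps/L},\ 2\eps/s\}$ of $\theta$. The ratio $\rho/r'$ is the smallest of
\[
\frac{s\sqrt L}{2\mu\sqrt\eps},\qquad\frac{s^2}{2\mu\eps},\qquad\frac{Rs}{2\eps},\qquad\frac{R\sqrt L}{2\sqrt\eps}.
\]
The four bounds in the definition of $n$ make these four quantities, in the same order, at least $6n^{1/d}$.

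Let $E_\theta$ be the event that one of the first $\lfloor n\rfloor$ iterates is $\eps$-optimal for $f_\theta$. If the algorithm runs with an oracle for $\bar f$, then its law $\bar\Prob$ does not depend on $\theta$, and
\begin{equation}\label{eq:blind}
\E_\theta\bar\Prob(E_\theta)\le n(r'/\rho)^d\le6^{-d}.
\end{equation}

\textit{Part I: Bounded variance.} Let $\xi$ be Bernoulli with mean $\pi=4s^2/(4s^2+V)$. The oracle returns the gradient of
\[
F(x,\xi)=\bar f(x)+\frac\xi\pi\big(f_\theta(x)-\bar f(x)\big).
\]
It is unbiased, and its total variance is at most $4s^2(1-\pi)/\pi=V$. With probability at least $(1-\pi)^n\ge e^{-4ns^2/V}=e^{-t/4}$, the first $\lfloor n\rfloor$ values of $\xi$ are all zero. The algorithm then behaves as it does with exact gradients of $\bar f$. By \eqref{eq:blind}, the average over $\theta$ of $\Prob_\theta(T_\eps>n)$ is at least $\frac56e^{-t/4}>e^{-t}$.

\textit{Part II: Gaussian noise.} Let $\bar\Prob$ correspond to $\bar f$ with the same Gaussian noise. Under $\bar\Prob$, the likelihood ratio of each replication has conditional second moment at most $\exp(4s^2d/V)$. The likelihood ratio of the first $\lfloor n\rfloor$ replications therefore has second moment at most $e^{d/4}$. By the Cauchy-Schwarz inequality and \eqref{eq:blind},
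\[
\E_\theta\Prob_\theta(E_\theta)\le\big(e^{d/4}6^{-d}\big)^{1/2}<\frac12 .\qedhere
\]
\end{proof}

The noise in the second statement satisfies the sub-Gaussian assumption of \cite{bh}, and that assumption implies bounded variance. Now fix all parameters and let $\eps\to0$.

If $\mu>0$ and $L<\infty$, then the first term in $n$ is eventually the smallest. It matches Theorem~\ref{thm:flat} up to a universal constant, including the dependence on $d$, $\kappa$ and the confidence parameter $t$.

If $L=\infty$, then the smallest term is eventually the second when $\mu>0$, and the third when $\mu=0$. The range of $f_\theta$ on $\X$ is at most $\mu D^2/2+sD$, and $s\to0$, so $f_\theta$ eventually meets any range bound $B>\mu D^2/2$. These two terms match Theorem~\ref{thm:nonsmooth} up to a factor polynomial in $d$. Integrating the tail bounds of Section~\ref{sec:upper} and applying the second statement above gives the remaining rows of Table~\ref{tab:complexity}.

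\begin{thebibliography}{99}

\bibitem{abrw} A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, \emph{Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization}, IEEE Trans. Inform. Theory, 58 (2012).

\bibitem{aj} L. Aolaritei and M. I. Jordan, \emph{Stopping rules for stochastic gradient descent via anytime-valid confidence sequences}, arXiv:2512.13123, 2025.

\bibitem{acdfsw} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023).

\bibitem{act} S. Astete-Morales, M.-L. Cauwet, and O. Teytaud, \emph{Analysis of different types of regret in continuous noisy optimization}, in Proceedings of GECCO, 2016.

\bibitem{bcs} A. S. Berahas, L. Cao, and K. Scheinberg, \emph{Stochastic and noisy oracles in smooth continuous optimization}, arXiv:2610.41086, 2026.

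\bibitem{bv} D. Bertsimas and S. Vempala, \emph{Solving convex programs by random walks}, J. ACM, 51 (2004).

\bibitem{bcms} J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg, \emph{Convergence rate analysis of a stochastic trust-region method via supermartingales}, INFORMS J. Optim., 1 (2019).

\bibitem{bh} N. Boonsiriphatthanajaroen and S. G. Henderson, \emph{A new convergence analysis of two stochastic Frank-Wolfe algorithms}, arXiv preprint, April 2025.

\bibitem{dh} J. Du and L. J. Hong, \emph{Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective}, arXiv:2604.13965, 2026.

\bibitem{ehs} D. J. Eckman, S. G. Henderson, and S. Shashaani, \emph{Diagnostic tools for evaluating and comparing simulation-optimization algorithms}, INFORMS J. Comput., 35 (2023).

\bibitem{fw} M. Frank and P. Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart., 3 (1956).

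\bibitem{giz} D. Goldfarb, G. Iyengar, and C. Zhou, \emph{Linear convergence of stochastic Frank Wolfe variants}, in Proceedings of AISTATS, 2017.

\bibitem{gl} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Springer, 2000.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{hs} D. Hsu and S. Sabato, \emph{Loss minimization and parameter estimation with heavy tails}, J. Mach. Learn. Res., 17 (2016).

\bibitem{kls} R. Kannan, L. Lov\'asz, and M. Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom., 13 (1995).

\bibitem{lj} S. Lacoste-Julien and M. Jaggi, \emph{On the global linear convergence of Frank-Wolfe optimization variants}, in Advances in Neural Information Processing Systems, 2015; arXiv:1511.05932.

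\bibitem{lz} G. Lan and Y. Zhou, \emph{Conditional gradient sliding for convex optimization}, SIAM J. Optim., 26 (2016).

\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, \emph{Robust stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19 (2009).

\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{ps} C. Paquette and K. Scheinberg, \emph{A stochastic line search method with expected complexity analysis}, SIAM J. Optim., 30 (2020).

\bibitem{rob} S. M. Robinson, \emph{Normal maps induced by linear transformations}, Math. Oper. Res., 17 (1992).

\bibitem{sw} D. W. Sullivan and J. R. Wilson, \emph{Restricted subset selection procedures for simulation}, Oper. Res., 37 (1989).

\end{thebibliography}

\end{document}
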